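\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\teff}{\tau_{\mathrm{eff}}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}

\begin{document}

\title{A Short Convergence Proof for Federated Learning with Deep Unfolding-based Weighted Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning builds a shared model by alternating local training with weighted averaging.
Nakai-Kasai and Wadayama tune the weights of each round by deep unfolding and obtain the convergence rate $\mathcal{O}(1/\sqrt{T})+\mathcal{O}(T^\delta)$, where the second term is the order of the variance of the weights over $T$ rounds.
Their derivation builds on two inequalities from the analysis of FedNova.
This paper gives a self-contained proof in three short steps by treating a whole round as one biased gradient step.
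The proof needs no variance calculation, no dissimilarity assumption, and no restriction on the learning rate.
It also reduces the coefficient of the weight variance from exponential to linear in the number of clients.
A brief supplement recovers the finer five-term bound that concludes the original derivation.
\end{abstract}

\begin{IEEEkeywords}
Federated learning, deep unfolding, convergence analysis, biased gradient
\end{IEEEkeywords}

\section{Introduction}
In federated learning \cite{McMahan}, clients that cannot pool their data train a common model with the help of a server.
Each round consists of several steps of stochastic gradient descent (SGD) at every client, followed by a weighted average at the server.

Clients differ in their data and in the computation they can afford, so the choice of aggregation weights matters.
Nakai-Kasai and Wadayama \cite{DUW} proposed to learn a separate weight vector for each round in advance by deep unfolding \cite{Gregor}.
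Their main theorem \cite[Theorem~1]{DUW} concerns the objective defined by the time averages of these weights.
It bounds the expected squared gradient norm by $\mathcal{O}(1/\sqrt{T})$ plus a term of the order of the variance of the weights.

The proof in \cite{DUW} extends the analysis of FedNova \cite{FedNova}.
It imports a descent inequality and a bound on client drift, cited there as (62) and (87) of \cite{FedNova}.
The drift bound contains the gradient norm that one wishes to estimate, and this term has to be absorbed by restricting the learning rate.
A bound on the second moment of the stochastic gradients enters only at the end, to handle the varying weights.

In this paper, we use the second-moment bound at the beginning.
The length of the server's step, the client drift, and the effect of the varying weights then each follow from the triangle inequality, and neither imported inequality is needed.
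This gives the whole theorem with explicit constants and fewer assumptions (Theorem~\ref{theo:main}).
The appendix of \cite{DUW} ends with a finer estimate than the theorem states, which shows the speedup in the number of clients.
We recover that estimate as well (Theorem~\ref{theo:fine}).

\section{Related Work}
\label{sec:related}
Summing the smoothness inequality over the iterations is the standard way to analyze nonconvex SGD \cite{Ghadimi}.
Ajalloeian and Stich \cite{Ajalloeian} developed it for biased gradients.
Kiselman and Levy \cite{Kiselman} bounded the error of weighted gradient aggregation, without local steps, by a squared bias plus a second moment.
Our descent step is of this known form.

Bounding client drift by the second moment of the gradients goes back at least to Stich \cite{Stich} and Yu et al.\ \cite{Yu}.
Their analyses use fixed uniform weights, follow a virtual average through every local step, and restrict the learning rate.
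Wang et al.\ \cite{FedNova} introduced the update rule used below and analyzed it without a second-moment bound.
The coefficients in Theorem~\ref{theo:fine} and the idea of bounding the drift in terms of itself are found in their work.

Round-dependent weights also arise from partial participation.
Wang and Ji \cite{WangJi} related the resulting error to the variance of the weights, for equal numbers of local steps, through nested recurrences.

We know of no proof of the theorem considered here other than that in \cite{DUW}.
The individual tools in this paper are standard.
The contribution is a much shorter route to the theorem, and no result of the papers above is invoked in the proofs.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm.
Clients are indexed by $k=1,\ldots,K$ and rounds by $t=0,\ldots,T-1$.
The symbol $\E_t$ denotes expectation conditioned on everything before round $t$.
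Within that round, $\|\bm{x}\|_*=(\E_t\|\bm{x}\|^2)^{1/2}$ is the root-mean-square norm, which satisfies the triangle inequality.

\subsection{Federated Learning}
Client $k$ has an objective $f_k:\mathbb{R}^d\to\mathbb{R}$ and, in round $t$, a weight $\Theta_k^{(t)}\geq0$, where $\sum_k\Theta_k^{(t)}=1$.
The weights are learned beforehand and are fixed during the run.
The global objective and the total variance of the weights are
\begin{align}
 f&=\sum_k\theta_kf_k,\qquad \theta_k=\frac1T\sum_t\Theta_k^{(t)},\\
 V&=\sum_k\frac1T\sum_t\bigl(\Theta_k^{(t)}-\theta_k\bigr)^2 .
\end{align}
The term $\mathcal{O}(T^\delta)$ in \cite{DUW} denotes the order of $V$.

\subsection{General Formulation}
In round $t$, client $k$ computes stochastic gradients $\g_{k,t}^\tau$ at local models $\w_{k,t}^\tau$ for $\tau=0,\ldots,\tau_k^{(t)}-1$, each from a fresh independent minibatch.
It combines them using a nonzero nonnegative vector $\bm{a}_k^{(t)}$.
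With $\bm{p}_k^{(t)}=\bm{a}_k^{(t)}/\|\bm{a}_k^{(t)}\|_1$, the algorithm of \cite{DUW} is
\begin{align}
 \w^{(t+1)}&=\w^{(t)}-\eta\teff^{(t)}\bm{u}^{(t)},\label{eq:global}\\
 \bm{u}^{(t)}&=\sum_{k,\tau}\Theta_k^{(t)}p_{k,\tau}^{(t)}\g_{k,t}^\tau,\label{eq:u}
\end{align}
where $\eta>0$ is the learning rate and $\teff^{(t)}>0$ is the effective number of steps.
The local models have the form
\begin{equation}
 \w_{k,t}^\tau=\w^{(t)}-\eta\sum_{s<\tau}c_{k,\tau,s}^{(t)}\,\g_{k,t}^s,
 \qquad c_{k,\tau,s}^{(t)}\geq0 .
 \label{eq:local}
\end{equation}
The initial model, the step counts, and all coefficients are deterministic.

We call $c_{k,\tau,s}^{(t)}=a_{k,s}^{(t)}$ the \emph{standard case}.
It includes vanilla SGD and yields the coefficients in the appendix of \cite{DUW}.
Equation \eqref{eq:local} also covers the rescaled steps $c_{k,\tau,s}^{(t)}=\teff^{(t)}p_{k,s}^{(t)}$ of \cite[Algorithm~5]{DUW}, local momentum, and FedProx \cite{fedprox}, for which $c_{k,\tau,s}^{(t)}=(1-\eta\mu)^{\tau-1-s}$ with $\eta\mu\leq1$.

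The amount of local work is measured by
\begin{align*}
 \tilde\tau&=\frac1{KT}\sum_{k,t}\tau_k^{(t)}, &
 \teff&=\frac1T\sum_t\teff^{(t)},\\
 \alpha^{(t)}&=\max_{k,\tau}\sum_{s<\tau}c_{k,\tau,s}^{(t)}, &
 \tilde C&=\frac1T\sum_t(\alpha^{(t)})^2,
\end{align*}
and by the ratio $\rho=\max_t\teff^{(t)}/\teff$, which equals $1$ when $\teff^{(t)}$ is constant.

\section{Convergence Analysis}
\subsection{Assumptions}
The four assumptions of \cite{DUW} are listed below.
Here $\g_k(\w)$ is a stochastic gradient of client $k$ at $\w$, and each condition is imposed for all clients and all points.
\begin{ass}\label{ass:smooth}
$\|\nabla f_k(\w)-\nabla f_k(\bm{v})\|\leq L\|\w-\bm{v}\|$.
\end{ass}
\begin{ass}\label{ass:sigma}
(a) $\E[\g_k(\w)]=\nabla f_k(\w)$, and
(b) $\E\|\g_k(\w)-\nabla f_k(\w)\|^2\leq\sigma^2$.
\end{ass}
\begin{ass}\label{ass:G}
$\E\|\g_k(\w)\|^2\leq G^2$.
\end{ass}
\begin{ass}\label{ass:dis}
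There are $\beta\geq1$ and $\kappa\geq0$ such that every probability vector $(\omega_k)$ satisfies
\[
 \sum_k\omega_k\|\nabla f_k(\w)\|^2
 \leq\beta^2\Bigl\|\sum_k\omega_k\nabla f_k(\w)\Bigr\|^2+\kappa^2 .
\]
\end{ass}

\subsection{Convergence Rate}
Let $\Delta$ be an upper bound on $f(\w^{(0)})-\E f(\w^{(T)})$, for example $f(\w^{(0)})-\inf f$.
As in \cite{DUW}, convergence to a stationary point is measured by $\min_t\E\|\nabla f(\w^{(t)})\|^2$.
This minimum is at most the weighted mean
\[
 \mathcal{E}=\sum_t\pi_t\,\E\|\nabla f(\w^{(t)})\|^2,
 \qquad \pi_t=\frac{\teff^{(t)}}{T\teff}.
\]

\begin{theorem}\label{theo:main}
Under Assumptions \ref{ass:smooth}, \ref{ass:sigma}(a), and \ref{ass:G}, the algorithm \eqref{eq:global}--\eqref{eq:local} satisfies
\begin{equation}
 \mathcal{E}\leq\frac{2\Delta}{\eta\teff T}
 +\rho G^2\bigl(\eta L\teff+2\eta^2L^2\tilde C+2KV\bigr)
 \label{eq:main}
\end{equation}
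for every $\eta>0$ and $T\geq1$.
In particular, if $\eta=\sqrt{K/(\tilde\tau T)}$ and $V=\mathcal{O}(T^\delta)$, then
\begin{equation}
 \min_t\E\|\nabla f(\w^{(t)})\|^2=\mathcal{O}(1/\sqrt T)+\mathcal{O}(T^\delta).
 \label{eq:rate}
\end{equation}
\end{theorem}

The proof is in Part A of the Appendix.
Equation \eqref{eq:rate} is the conclusion of \cite[Theorem~1]{DUW}.
The $\mathcal{O}$ notation treats the problem constants and the amount of local work as bounded in $T$; here these are $K,L,G,\Delta$ and $\tilde\tau,\teff,1/\teff,\tilde C,\rho$.
The usual rate $\mathcal{O}(1/\sqrt T)$ thus holds whenever $V=\mathcal{O}(1/\sqrt T)$.

\subsection{Dependence on Noise and Dissimilarity}
The finer estimate involves the time averages $\tilde A$ and $\tilde B$ of
\[
 A^{(t)}=K\teff^{(t)}\sum_k(\Theta_k^{(t)})^2\|\bm{p}_k^{(t)}\|^2,
 \quad B^{(t)}=\sum_k\theta_kb_k^{(t)},
\]
where $b_k^{(t)}=\max_\tau\sum_{s<\tau}(c_{k,\tau,s}^{(t)})^2$.

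\begin{theorem}\label{theo:fine}
Under Assumptions \ref{ass:smooth}--\ref{ass:dis}, suppose that $\eta L\teff^{(t)}\leq1$ and $4\beta\eta L\alpha^{(t)}\leq1$ for all $t$. Then
\begin{align}
 \mathcal{E}\leq{}&\frac{4\Delta}{\eta\teff T}+\frac{4\rho\eta L\sigma^2\tilde A}{K}\nonumber\\
 &+16\rho\eta^2L^2(\sigma^2\tilde B+\kappa^2\tilde C)+8\rho KG^2V .
 \label{eq:fine}
\end{align}
\end{theorem}

The proof is in Part B of the Appendix.
For $\eta=\sqrt{K/(\tilde\tau T)}$, the right-hand side of \eqref{eq:fine} is
\[
 \mathcal{O}\!\left(\frac{\tilde\tau/\teff+\tilde A\sigma^2}{\sqrt{K\tilde\tau T}}
 +\frac{K(\tilde B\sigma^2+\tilde C\kappa^2)}{\tilde\tau T}+KG^2V\right),
\]
with a constant depending only on $\Delta$, $L$, and $\rho$.
These are the five terms in the last display of the appendix of \cite{DUW}.

To compare the coefficients, consider the standard case, omit $t$, and let $a_{k,-1}$ be the last entry of $\bm{a}_k$. Then
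\[
 b_k=\|\bm{a}_k\|^2-a_{k,-1}^2,\quad
 \alpha^2\leq\max_k\|\bm{a}_k\|_1(\|\bm{a}_k\|_1-a_{k,-1}).
\]
Hence $\tilde C$ is no larger than in \cite{DUW}.
The coefficients $\tilde A$ and $\tilde B$ agree with those of \cite{DUW} once the factor $\teff^{(t)}$ and the sum over $k$, respectively, are restored to the printed definitions.
Both appear in the preceding one-round inequality of \cite{DUW}, and in \cite{FedNova}.
Our first condition on $\eta$ is the same as in \cite{DUW}.
The second follows from the condition $D\leq1/(4\beta^2+1)$ imposed there, because that quantity $D$ is at least $4\eta^2L^2\alpha^2$.

\subsection{Example: Uneven Effective Steps}
The ratio $\rho$ is not displayed in \cite{DUW}, where $\teff^{(t)}$ is replaced by its mean when the rounds are summed.
For the FedNova choice, $\teff^{(t)}$ is a weighted average of the $\tau_k^{(t)}$, so $\rho$ is at most the largest number of local steps.
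For arbitrary $\teff^{(t)}$, the following example shows that $\rho$ cannot be dropped.

Take $K=2$, $f_1=0$, $f_2(w)=\sin w$, $w^{(0)}=0$, and one exact gradient per client in each round.
All four assumptions hold with $L=G=\beta=\kappa=1$ and $\sigma=0$.
Let $T=n^3$ with $n\geq2$, and let $\eta=\sqrt{2/T}$.
Use the weights $(1,0)$ and $\teff^{(t)}=n$ in the first $n^2$ rounds, and the weights $(0,1)$ and $\teff^{(t)}=1/T$ afterwards.

Both conditions on $\eta$ hold, and we have $1\leq\teff\leq2$, $\tilde C=0$, and $V\leq2/n$, with $\Delta=1$ admissible.
Without $\rho$, the bounds would therefore tend to $0$ as $n\to\infty$.
However, $|w^{(t)}|\leq\eta$ throughout, so
\[
 \min_t|f'(w^{(t)})|^2\geq(1-1/n)^2\cos^2\eta\to1 .
\]

\subsection{Comparison of the Proofs}
Table~\ref{tab:compare} lists what each argument uses.
Theorem~\ref{theo:main} alone replaces the proof of the main theorem of \cite{DUW}, including the part delegated to \cite{FedNova}.

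\begin{table}[tb]
\caption{Ingredients of the proofs.}
\label{tab:compare}
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|ccc}
\hline
 & \cite{DUW} & Thm.~\ref{theo:main} & Thm.~\ref{theo:fine}\\
\hline\hline
Inequalities taken from \cite{FedNova} & 2 & 0 & 0\\
Conditions on $\eta$ & 2 & 0 & 2\\
Orthogonality of the noise & yes & no & yes\\
Dissimilarity assumption & yes & no & yes\\
Absorption of a gradient term & yes & no & yes\\
Coefficient of $V$ ($\rho=1$) & $2^{K+2}(\sigma^2+G^2)$ & $2KG^2$ & $8KG^2$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
This paper gave a short, self-contained proof of the convergence theorem for deep unfolding-based weighted averaging.
Each round is a gradient step whose bias is at most the client drift plus the deviation of the weights from their mean, and the rate follows by summation.
The same descent inequality yields the finer dependence on noise and dissimilarity.
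As in \cite{DUW}, the weights are fixed before the run; weights adapted to the minibatches of the run are not treated.

\section*{Appendix}
We fix a round $t$ and omit it from the notation. Put
\begin{gather*}
 \w=\w^{(t)},\qquad \w^+=\w^{(t+1)},\qquad \gamma=\eta\teff^{(t)},\\
 \bm{m}=\E_t\bm{u},\qquad r=\sum_k|\Theta_k-\theta_k| .
\end{gather*}

\subsection*{A. Proof of Theorem \ref{theo:main}}
\emph{Step 1: Size.}
Assumption~\ref{ass:G} gives $\|\g_k^\tau\|_*\leq G$.
With unbiasedness and Jensen's inequality, it also gives $\|\nabla f_k\|\leq G$ everywhere.
Since $\bm{u}$ is a convex combination of the $\g_k^\tau$, the triangle inequality in \eqref{eq:u} and \eqref{eq:local} yields
\begin{equation}
 \|\bm{u}\|_*\leq G,\qquad \|\w_k^\tau-\w\|_*\leq\eta\alpha G .
 \label{eq:size}
\end{equation}
As $f$ is $G$-Lipschitz, all expectations below are finite.

\emph{Step 2: Bias.}
By unbiasedness, $\E_t\g_k^\tau=\E_t\nabla f_k(\w_k^\tau)$.
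By smoothness and \eqref{eq:size}, this vector is within $\eta L\alpha G$ of $\nabla f_k(\w)$.
Hence $\bm{m}$ is within $\eta L\alpha G$ of $\sum_k\Theta_k\nabla f_k(\w)$, which in turn is within $Gr$ of $\nabla f(\w)$. Thus
\begin{equation}
 \|\bm{m}-\nabla f(\w)\|\leq G(\eta L\alpha+r).
 \label{eq:bias}
\end{equation}

\emph{Step 3: Descent.}
The function $f$ is $L$-smooth, so
\[
 \E_tf(\w^+)\leq f(\w)-\gamma\langle\nabla f(\w),\bm{m}\rangle+\tfrac12L\gamma^2\|\bm{u}\|_*^2 .
\]
By $2\langle\bm{x},\bm{y}\rangle=\|\bm{x}\|^2+\|\bm{y}\|^2-\|\bm{x}-\bm{y}\|^2$, this reads
\begin{equation}
 \gamma\|\nabla f(\w)\|^2\leq2\bigl(f(\w)-\E_tf(\w^+)\bigr)+\gamma R,
 \label{eq:descent}
\end{equation}
where $R=\|\bm{m}-\nabla f(\w)\|^2+L\gamma\|\bm{u}\|_*^2-\|\bm{m}\|^2$.
From \eqref{eq:size} and \eqref{eq:bias},
\[
 R\leq G^2(L\gamma+2\eta^2L^2\alpha^2+2r^2).
\]
Take expectations in \eqref{eq:descent}, sum over $t$, and divide by $\eta\teff T$.
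The values of $f$ telescope, and we obtain
\[
 \mathcal{E}\leq\frac{2\Delta}{\eta\teff T}+\sum_t\pi_t\,\E R^{(t)} .
\]
Finally, $\gamma\leq\rho\eta\teff$, $\sum_t\pi_t=1$, $\pi_t\leq\rho/T$, and $\frac1T\sum_t(r^{(t)})^2\leq KV$ by the Cauchy--Schwarz inequality.
This proves \eqref{eq:main}, and substituting $\eta$ gives \eqref{eq:rate}.
\hfill$\blacksquare$

\subsection*{B. Proof of Theorem \ref{theo:fine}}
We keep \eqref{eq:descent} and estimate $R$ more closely.
Each noise vector $\bm{\xi}_k^\tau=\g_k^\tau-\nabla f_k(\w_k^\tau)$ has mean zero given all earlier minibatches, with the clients taken in any fixed order.
These vectors are therefore centered and pairwise orthogonal under $\E_t$, and $\|\bm{\xi}_k^\tau\|_*\leq\sigma$.

\emph{Step 1: Drift.}
Let $\epsilon_k=\max_\tau\|\nabla f_k(\w_k^\tau)-\nabla f_k(\w)\|_*\leq2G$.
In \eqref{eq:local}, each $\g_k^s$ differs from $\nabla f_k(\w)+\bm{\xi}_k^s$ by at most $\epsilon_k$ in the norm $\|\cdot\|_*$.
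Smoothness and orthogonality give
\[
 \epsilon_k\leq\eta L\bigl(\alpha^2\|\nabla f_k(\w)\|^2+\sigma^2b_k\bigr)^{1/2}+\eta L\alpha\,\epsilon_k .
\]
Since $\eta L\alpha\leq1/4$ and $(4/3)^2\leq2$, it follows that
\begin{equation}
 \epsilon_k^2\leq2\eta^2L^2\bigl(\alpha^2\|\nabla f_k(\w)\|^2+\sigma^2b_k\bigr).
 \label{eq:drift}
\end{equation}

\emph{Step 2: Error.}
Write $\bm{u}=\nabla f(\w)+\bm{n}+\bm{e}$, where $\bm{n}=\sum_{k,\tau}\Theta_kp_{k,\tau}\bm{\xi}_k^\tau$.
Orthogonality gives $\gamma\|\bm{n}\|_*^2\leq\eta\sigma^2A/K$.
With $\bm{h}_k=\sum_\tau p_{k,\tau}\nabla f_k(\w_k^\tau)$, we split the remainder as in \cite{DUW}:
\[
 \bm{e}=\sum_k\theta_k\bigl(\bm{h}_k-\nabla f_k(\w)\bigr)+\sum_k(\Theta_k-\theta_k)\bm{h}_k .
\]
Since $\|\bm{h}_k\|\leq G$, we have $\|\bm{e}\|_*\leq\sum_k\theta_k\epsilon_k+Gr$, and so $\|\bm{e}\|_*^2\leq2\sum_k\theta_k\epsilon_k^2+2G^2r^2$.
Now \eqref{eq:drift}, Assumption~\ref{ass:dis}, and $4\beta\eta L\alpha\leq1$ give
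\begin{equation}
 \|\bm{e}\|_*^2\leq\tfrac14\|\nabla f(\w)\|^2+S,
 \label{eq:e}
\end{equation}
where $S=4\eta^2L^2(\sigma^2B+\kappa^2\alpha^2)+2G^2r^2$.

\emph{Step 3: Descent.}
We have $\bm{m}-\nabla f(\w)=\E_t\bm{e}$ and $\|\bm{u}\|_*^2=\|\bm{m}\|^2+\|\bm{n}+\bm{e}-\E_t\bm{e}\|_*^2$.
Because $L\gamma\leq1$,
\begin{align*}
 R&\leq\|\E_t\bm{e}\|^2+2\|\bm{e}-\E_t\bm{e}\|_*^2+2L\gamma\|\bm{n}\|_*^2\\
 &\leq2\|\bm{e}\|_*^2+2\eta L\sigma^2A/K .
\end{align*}
Insert this and \eqref{eq:e} into \eqref{eq:descent}, and move the gradient term to the left:
\begin{align*}
 \gamma\|\nabla f(\w)\|^2\leq{}&4\bigl(f(\w)-\E_tf(\w^+)\bigr)\\
 &+4\gamma\bigl(S+\eta L\sigma^2A/K\bigr).
\end{align*}
Taking expectations and summing over $t$ as in Part A proves \eqref{eq:fine}.
\hfill$\blacksquare$

\end{document}
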